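\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[mathscr]{euscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\ten}[1]{\mathscr{#1}}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\Xs}{\ten{X}^*}
\newcommand{\Xt}{\tilde{\ten{X}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}

\title{A Short Proof of the Recovery Bound for\\
Nonconvex Overlapped Nuclear Norm Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concave penalties on singular values are a common tool in low-rank tensor completion.
Yao, Wang, Han and Kwok (2022) state a recovery bound for all critical points of the resulting objective.
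Their argument passes through weak convexity, subadditivity of the regularizer, and a cone condition.
We replace all three by one matrix inequality, which follows from the triangle and Cauchy--Schwarz inequalities.
The published statement is false as it stands: it lacks a restriction on the concavity of the penalty, and its numerical constant is too small.
Under a restriction weaker than the one used in the original proof, we obtain the bound with the best possible constant.
We also obtain it with the published constant whenever the slope of the penalty at zero is at least $4/(3M)$, where $M$ is the tensor order.
The penalty need not be differentiable.
\end{abstract}

\section{Introduction}

Data with several modes, such as videos and multi-relational networks, are stored as tensors, and often most of their entries are missing.
A standard way to estimate these entries is to penalize the sum of the nuclear norms of the unfoldings, known as the overlapped nuclear norm \citep{tomioka}.
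To shrink large singular values less, one can pass each singular value through a concave function $\kappa$.
The objective is then nonconvex, so a useful guarantee has to cover all of its critical points.

Such a guarantee is the main result of \citet[Section~3.5.3]{yao}.
Let $\Xs$ be the true tensor, $M$ its order, and $k_i$ the rank of its $i$th unfolding.
Let $\lambda$ be the regularization parameter and $\kappa_0$ the slope of $\kappa$ at zero.
Under restricted strong convexity (RSC) with curvature $\alpha_1>3M\kappa_0/4$, their theorem asserts that a critical point $\Xt$ satisfies
\begin{equation}\label{eq:orig}
\|\Xs-\Xt\|_F\le \frac{\lambda\kappa_0c_v}{a_v}\sum_{i=1}^M\sqrt{k_i},
\qquad a_v=\alpha_1-\frac{3M\kappa_0}{4},
\qquad c_v=1-\frac1{2M}.
\end{equation}
The proof has six auxiliary lemmas.
It converts the subgradient in the optimality condition into a difference of penalty values, and then converts penalty values back into norms.
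The second conversion is the hard one, because it compares concave functions of the singular values of matrices with unrelated singular vectors.

In this paper, we avoid both conversions.
The argument rests on two facts:
(i) a subgradient has the same singular vectors as the estimate, and
(ii) off the column space of the truth, the error equals the estimate.
Together, they bound the subgradient term directly (Lemma~\ref{lem:key}).
The recovery bound follows by summing over the modes (Theorem~\ref{thm:main}).
The proof quotes only the standard formula for the subgradients of a function of singular values.

\subsection*{Difference with the Original Statement}

Inequality \eqref{eq:orig} is false under its published hypotheses (Proposition~\ref{pr:tight}), so what we prove is a corrected statement.
The differences are the following.
\begin{itemize}
\item[1).]
The published hypotheses let the slope of $\kappa$ drop arbitrarily fast, and then \eqref{eq:orig} fails with every constant.
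We measure the drop by a number $\mu$, and our general bound has $\mu$ in place of $\kappa_0$ inside $a_v$.
The original $a_v$ is recovered when $\mu\le\kappa_0$.
This is weaker than the convexity property on which the original proof relies (Remark~\ref{rmk:mu}).

\item[2).]
Given $\mu\le\kappa_0$, we prove \eqref{eq:orig} exactly as printed for $\kappa_0\ge4/(3M)$, which includes the usual normalization $\kappa_0=1$.
For unrestricted $\kappa_0$, we prove it with $c_v$ replaced by $\frac{17}{16}+\frac1{4M}$, and no smaller constant is valid.

\item[3).]
Differentiability of $\kappa$ is dropped, so the capped-$\ell_1$ penalty is covered.
\end{itemize}

\subsection*{Notation}

Tensors lie in $\mathbb R^{I^1\times\dots\times I^M}$ with $M\ge2$, and $I^\pi=\prod_iI^i$.
The mode-$i$ unfolding of $\ten X$ is $\ten X_{\ip i}$.
The nuclear, Frobenius and spectral norms are $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$, and $\|\cdot\|_{\max}$ is the largest absolute entry.
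We write $N(\ten X)=\sum_{i=1}^M\|\ten X_{\ip i}\|_*$ and $x_+=\max(x,0)$.
The map $P_\Omega$ sets unobserved entries to zero, $\|\Omega\|_1$ counts the observed entries, and
$\varepsilon=\sqrt{\log I^\pi/\|\Omega\|_1}$.
The symbol $\partial$ denotes the limiting subdifferential, which contains the Fr\'echet subdifferential.

\section{Related Works}

\subsection{Convex Regularization}

Analyses of the nuclear norm usually cut the error into blocks along the singular subspaces of the truth \citep{recht}.
\citet{tomioka} apply this to each unfolding of a tensor.
\citet{klt} argue from the subgradient in the optimality condition instead of comparing objective values.
We use both ideas.
One step of our proof, inequality \eqref{eq:convex}, involves only the nuclear norm and is not new in substance.
It also follows from the singular value inequality of \citet{mirsky}, which is used for low-rank recovery by \citet{oymak} and \citet{zhang}.
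We give a direct proof of it.

\subsection{Nonconvex Regularization}

For sparse vectors, \citet{loh} bound the error of all stationary points, and they treat the capped-$\ell_1$ penalty by a separate argument.
Like \citet{yao}, we take two steps from them: testing the optimality condition at the truth, and excluding errors of norm above one.
\citet{feng} study concave penalties on vectors through their subgradients, and our $\mu$ is close in spirit to their measure of concavity.

For matrices, \citet{gui} analyze global minimizers by writing the penalty as a nuclear norm plus a smooth concave remainder.
Our splitting of the subgradient is analogous, but needs no smoothness.
Apart from \citet{yao}, the closest works are \citet{liwua,liwub}, which cover stationary points in matrix regression.
They use weak convexity of the spectral penalty, subadditivity for concave functions of singular values \citep{rotfeld,yue}, and a comparison of the penalty on the leading and trailing singular values of the error.
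None of these is needed below.

\section{Statistical Guarantees}

\subsection{Regularizer and Critical Points}

Given observations $\ten O$ and constants $\lambda,C>0$, the problem is
\begin{equation}\label{eq:pro}
\min_{\ten X}\ \frac12\|P_\Omega(\ten X-\ten O)\|_F^2+\lambda\sum_{i=1}^M\phi(\ten X_{\ip i})
\quad\text{s.t.}\quad\|\ten X\|_{\max}\le C,
\end{equation}
where $\phi(X)=\sum_j\kappa(\sigma_j(X))$ and $\sigma_j(X)$ are the singular values of $X$.

\begin{assumption}\label{ass:kappa}
The function $\kappa$ is continuous, concave and nondecreasing on $[0,\infty)$, and vanishes at $0$.
Its right derivative $\kappa'(s)$ tends to $\kappa_0\in(0,\infty)$ as $s\to0^+$.
\end{assumption}

Set
\begin{equation}\label{eq:mu}
L=\lambda\kappa_0,
\qquad
\mu=\sup_{s>0}\frac{\big(L/2-\lambda\kappa'(s)\big)_+}{s}.
\end{equation}
Thus $\mu$ is large when $\kappa$ loses most of its slope close to zero.
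It is always finite, since the numerator is bounded and vanishes for small $s$.
Table~\ref{tab:mu} gives examples.

\begin{table}[ht]
\centering
\caption{The constants $\kappa_0$ and $\mu$ for standard penalties with parameter $\theta$.}
\label{tab:mu}
\begin{tabular}{c|c|c|c}
\toprule
& $\kappa'(s)$ & $\kappa_0$ & $\mu$\\
\midrule
nuclear norm & $1$ & $1$ & $0$\\
capped-$\ell_1$ & $1$ for $s<\theta$, and $0$ otherwise & $1$ & $\lambda/(2\theta)$\\
LSP & $1/(\theta+s)$ & $1/\theta$ & at most $\lambda/(2\theta^2)$\\
SCAD & $\min\big(1,(\theta-s)_+/(\theta-1)\big)$ & $1$ & $\lambda/(2\theta)$\\
MCP & $(1-s/\theta)_+$ & $1$ & $\lambda/(2\theta)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}\label{rmk:mu}
If $\lambda\kappa(s)+\nu s^2/2$ is convex, then $\lambda\kappa'(s)\ge(L-\nu s)_+\ge(L-\nu s)/2$, so $\mu\le\nu/2$.
The original proof \citep[Appendix~B.9]{yao} asserts that $\phi+\frac{\kappa_0}2\|\cdot\|_F^2$ is convex, which does not follow from Assumption~\ref{ass:kappa}, and then uses the same modulus for $\lambda\phi$.
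In effect it assumes the case $\nu=\kappa_0$, which implies $\mu\le\kappa_0$.
\end{remark}

A feasible $\Xt$ is a \emph{critical point} of \eqref{eq:pro} if there are $G_i\in\lambda\,\partial\phi(\Xt_{\ip i})$ with
\begin{equation}\label{eq:crit}
\ip{P_\Omega(\Xt-\ten O),\ten X-\Xt}+\sum_{i=1}^M\ip{G_i,(\ten X-\Xt)_{\ip i}}\ge0
\quad\text{for all feasible }\ten X.
\end{equation}
This is the first-order condition used by \citet{yao}.
As $\phi$ is Lipschitz, it holds wherever zero is a subgradient of the constrained objective \citep[Corollary~10.9]{rw}.

The subgradients are described by \citet[Theorem~7.1]{lewis}.
If $h$ is invariant under permutations and sign changes of its arguments, then $\partial(h\circ\sigma)(X)$ consists of the matrices $U\Diag(g)V^\top$ such that $g\in\partial h(\sigma(X))$ and $X=U\Diag(\sigma(X))V^\top$ is an SVD.
Take $h(x)=\lambda\sum_j\kappa(|x_j|)$.
If $\sigma_j>0$, then $g_j$ lies between the one-sided derivatives of $\lambda\kappa$ at $\sigma_j$.
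If $\sigma_j=0$, then $|g_j|\le L$, and we can make $g_j\ge0$ by changing the sign of the $j$th column of $U$.
Hence, for each pair $(X,G)=(\Xt_{\ip i},G_i)$, there are orthogonal $U,V$ with
\begin{equation}\label{eq:pair}
\begin{gathered}
X=U\Diag(\sigma)V^\top,\qquad G=U\Diag(g)V^\top,\qquad \sigma_j\ge0,\qquad 0\le g_j\le L,\\
g_j\ge L/2-\mu\sigma_j\quad\text{whenever }\sigma_j>0.
\end{gathered}
\end{equation}
The proof of the recovery bound uses nothing else about the regularizer.

\subsection{Restricted Strong Convexity (RSC)}

\begin{definition}[\citealp{yao}]
A tensor $\Delta$ satisfies the RSC condition with constants $\alpha_1,\alpha_2>0$ and $\tau_1,\tau_2\ge0$ if
\begin{equation}\label{eq:rsc}
\|P_\Omega(\Delta)\|_F^2\ge
\begin{cases}
\alpha_1\|\Delta\|_F^2-\tau_1\varepsilon^2N(\Delta)^2&\text{if }\|\Delta\|_F\le1,\\
\alpha_2\|\Delta\|_F^2-\tau_2\varepsilon N(\Delta)&\text{if }\|\Delta\|_F>1.
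\end{cases}
\end{equation}
\end{definition}

The next assumption collects the hypotheses of the original theorem on the data and on $\lambda$.

\begin{assumption}\label{ass:data}
The tensor $\Xs$ is feasible, and $\Xt$ is a critical point of \eqref{eq:pro}.
For $\Delta=\Xt-\Xs$ and some $R>0$:
\begin{itemize}
\item[(i)] $\Delta$ satisfies \eqref{eq:rsc};
\item[(ii)] either $\max\big(N(\Xs),N(\Xt)\big)\le R$, or $N(\Delta)\le R$;
\item[(iii)] $\|\Omega\|_1\ge16R^2\max(\tau_1^2,\tau_2^2)\log(I^\pi)/\alpha_2^2$, and
\[
\frac4{\kappa_0}\max\Big(\max_i\big\|[P_\Omega(\Xs-\ten O)]_{\ip i}\big\|_\infty,\ \alpha_2\varepsilon\Big)
\le\lambda\le\frac{\alpha_2}{4R\kappa_0}.
\]
\end{itemize}
\end{assumption}

The original statement writes $N(\ten X)\le R$ for a generic $\ten X$, while its proof applies this bound to $\Delta$.
Condition (ii) admits both readings.
Feasibility of $\Xs$ is implicit in that proof, which substitutes $\Xs$ into \eqref{eq:crit}.

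\subsection{Main Results}

All the matrix analysis is in the following lemma, proved in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:key}
Let $X,G$ satisfy \eqref{eq:pair}, and let $D=X-A$ for a matrix $A$ of rank $k$.
If $0\le2b\le a$, then
\[
bL\|D\|_*-a\ip{G,D}\le(a+b)L\sqrt k\,\|D\|_F+2b\mu\|D\|_F^2.
\]
\end{lemma}

Applying it to each unfolding gives the recovery bound.

\begin{theorem}\label{thm:main}
Let $c_M=\frac{17}{16}+\frac1{4M}$. Under Assumptions~\ref{ass:kappa} and~\ref{ass:data},
\begin{equation}\label{eq:main}
\Big(\alpha_1-\frac{3M\mu}{4}\Big)\|\Xs-\Xt\|_F\le\lambda\kappa_0c_M\sum_{i=1}^M\sqrt{k_i}.
\end{equation}
If moreover $\mu\le\kappa_0$ and $a_v>0$, then
\begin{itemize}
\item[a)] \eqref{eq:orig} holds with $c_M$ in place of $c_v$;
\item[b)] \eqref{eq:orig} holds with $c_v$ itself when $\kappa_0\ge4/(3M)$.
\end{itemize}
\end{theorem}

\begin{proof}[Outline (the full proof is in Appendix~\ref{app:main})]
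Testing \eqref{eq:crit} at $\Xs$ bounds $\|P_\Omega(\Delta)\|_F^2$ in terms of $N(\Delta)$ and the inner products $\ip{G_i,\Delta_{\ip i}}$.
The radius $R$ then excludes the second case of \eqref{eq:rsc}.
The first case bounds $\alpha_1\|\Delta\|_F^2$ by a sum of $M$ terms, each of which is the left side of Lemma~\ref{lem:key}.
\end{proof}

Bound \eqref{eq:main} is informative as soon as $\alpha_1>3M\mu/4$.
For the nuclear norm, this holds for every $\alpha_1>0$, whereas \eqref{eq:orig} asks for $\alpha_1>3M/4$.

\begin{remark}
We require \eqref{eq:rsc} only for the actual error, because requiring it for all tensors is very restrictive.
Every entry would have to be observed, since a large multiple of a tensor supported on a missing entry violates the second case.
Also, a rank-one tensor of unit norm would give $\alpha_1\le1+M^2\tau_1\varepsilon^2\le1+M^2L/(16R)$.
As $\|\Delta\|_F\le N(\Delta)/M\le2R/M$, it would follow that $a_v\|\Delta\|_F\le ML/8$ for $\kappa_0\ge4/(3M)$.
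Under that reading, part b) is therefore immediate for $\Xs\ne0$, with no condition on $\mu$.
\end{remark}

\subsection{Necessity of the Corrections}

The next proposition, proved in Appendix~\ref{app:tight}, shows that neither correction can be omitted.
It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{pr:tight}
For every $M\ge2$, there are instances of each of the following kinds.
In all of them, $\kappa$ is differentiable, $a_v>0$, Assumptions~\ref{ass:kappa} and~\ref{ass:data} hold with both alternatives in (ii), and \eqref{eq:rsc} holds for all tensors.
\begin{itemize}
\item[a)] For any given $0<c<c_M$: $\mu=0$, \eqref{eq:main} is an equality, and \eqref{eq:orig} fails with $c$ in place of $c_v$.
\item[b)] For any given $c>0$: $\Xs$ has rank one, and \eqref{eq:orig} fails with $c$ in place of $c_v$.
\item[c)] The penalty is MCP, so $\kappa_0=1$, and $\Xs=0\ne\Xt$. Thus \eqref{eq:orig} fails with every constant.
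\end{itemize}
\end{proposition}

Part a) shows that $c_M$ is optimal, and in particular that $c_v$ is too small.
In the original proof, the final chain of inequalities replaces a factor $1+\frac1{2M}$ by the smaller $c_v$.
Parts b) and c) show that some restriction on $\mu$ is needed in parts a) and b) of Theorem~\ref{thm:main}, respectively.

\section{Conclusion}

We have derived the recovery bound for critical points of the nonconvex overlapped nuclear norm model from one elementary matrix inequality.
The proof never evaluates the penalty.
It also identifies the missing hypothesis and the optimal constant.
Like the original theorem, the result is deterministic and conditional on RSC.
Verifying that condition for particular sampling schemes is a separate question.

\appendix

\section{Proofs}

\subsection{Lemma~\ref{lem:key}}\label{app:key}

\begin{proof}
Multiply all matrices by $U^\top$ on the left and $V$ on the right, and pad them with zeros to make them square.
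This preserves the hypotheses and both sides of the claim, so we may assume $X=\Diag(\sigma)$ and $G=\Diag(g)$.
With $H=aG-bLI$, the left side of the claim is
\begin{equation}\label{eq:split}
-\ip{H,D}+bL\big(\|D\|_*-\Tr D\big).
\end{equation}
Let $P$ be the orthogonal projector onto the column space of $A$, and let $Q=I-P$.
Then $\|P\|_F=\sqrt k$ and $QD=QX$.

\emph{First term.}
The diagonal entries $h_j=ag_j-bL$ of $H$ satisfy $|h_j|\le(a-b)L$.
If $\sigma_j>0$, then also $h_j\ge2bg_j-bL\ge-2b\mu\sigma_j$.
Hence $XH\succeq-2b\mu X^2$.
Since $\Tr(QX^2)=\|QD\|_F^2\le\|D\|_F^2$,
\begin{equation}\label{eq:concave}
-\ip{H,D}=-\ip{PH,D}-\Tr(QXH)\le(a-b)L\sqrt k\,\|D\|_F+2b\mu\|D\|_F^2.
\end{equation}

\emph{Second term.}
With $B=\frac12PDP$, write $D=QDQ+(B+PDQ)+(B+QDP)$.
The matrix $QDQ=QXQ$ is positive semidefinite, so its nuclear norm equals its trace, which is $\Tr D-2\Tr B$.
Each of $B$, $B+PDQ$ and $B+QDP$ has rank at most $k$.
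The triangle inequality, followed by Cauchy--Schwarz on four terms, gives
\begin{align}
\|D\|_*-\Tr D
&\le\sqrt k\,\big(\|B+PDQ\|_F+\|B+QDP\|_F+\|B\|_F+\|B\|_F\big)\notag\\
&\le2\sqrt k\,\big(\|PDP\|_F^2+\|PDQ\|_F^2+\|QDP\|_F^2\big)^{1/2}
\le2\sqrt k\,\|D\|_F.\label{eq:convex}
\end{align}
Substituting \eqref{eq:concave} and \eqref{eq:convex} into \eqref{eq:split} proves the lemma.
\end{proof}

\subsection{Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Write
\[
d=\|\Delta\|_F,\qquad v=N(\Delta),\qquad S=-\sum_i\ip{G_i,\Delta_{\ip i}},\qquad K=\sum_i\sqrt{k_i}.
\]
We may assume $d>0$.
Summing Lemma~\ref{lem:key} over the unfoldings gives
\begin{equation}\label{eq:sum}
aS+bLv\le(a+b)LKd+2bM\mu d^2\qquad\text{for }0\le2b\le a.
\end{equation}

\noindent\textbf{Part 1).}
Put $\ten X=\Xs$ in \eqref{eq:crit}.
By (iii), every unfolding of $P_\Omega(\Xs-\ten O)$ has spectral norm at most $L/4$.
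Some unfolding of $\Delta$ has nuclear norm at most $v/M$, so
\begin{equation}\label{eq:basic}
\|P_\Omega(\Delta)\|_F^2\le S-\ip{P_\Omega(\Xs-\ten O),\Delta}\le S+\frac{Lv}{4M}.
\end{equation}
By \eqref{eq:pair}, $\|G_i\|_\infty\le L$ and $\ip{G_i,\Xt_{\ip i}}\ge0$.
Hence $S\le Lv$ and $S\le LN(\Xs)$, and either alternative in (ii) yields
\begin{equation}\label{eq:crude}
v\le2R,\qquad S\le L\min(v,R).
\end{equation}

\noindent\textbf{Part 2).}
By (iii), each of $L$, $\tau_1\varepsilon$ and $\tau_2\varepsilon$ is at most $\alpha_2/(4R)$.
If $d>1$, then \eqref{eq:rsc}, \eqref{eq:basic} and \eqref{eq:crude} give the contradiction
\[
\alpha_2<S+\frac{Lv}{4M}+\tau_2\varepsilon v\le\alpha_2\Big(\frac14+\frac1{8M}+\frac12\Big)<\alpha_2.
\]
So $d\le1$.
As $\tau_1\varepsilon^2\le\alpha_2\varepsilon/(4R)\le L/(16R)$, the first case of \eqref{eq:rsc} gives
\begin{equation}\label{eq:local}
\alpha_1d^2\le\|P_\Omega(\Delta)\|_F^2+\frac{Lv^2}{16R}.
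\end{equation}

\noindent\textbf{Part 3).}
We have $v^2/R\le3v-2\min(v,R)$.
This is clear for $v\le R$, and for $R\le v\le2R$ it says $(v-R)(v-2R)\le0$.
By \eqref{eq:crude}, it follows that $Lv^2/R\le3Lv-2S$.
Insert this and \eqref{eq:basic} into \eqref{eq:local}, and apply \eqref{eq:sum} with $a=\frac78$ and $b=\frac3{16}+\frac1{4M}\le\frac38$:
\[
\alpha_1d^2\le\frac78S+\Big(\frac3{16}+\frac1{4M}\Big)Lv\le c_MLKd+\frac{3M\mu}4d^2.
\]
Dividing by $d$ proves \eqref{eq:main}, and a) follows.

For b), bound $\|P_\Omega(\Delta)\|_F^2$ in \eqref{eq:local} by the average of $d^2$ and the right side of \eqref{eq:basic}.
Using $v\le2R$, $M\ge2$ and \eqref{eq:sum},
\[
\Big(\alpha_1-\frac12\Big)d^2\le\frac12S+\frac3{16}Lv\le\frac{11}{16}LKd+\frac{3M\mu}8d^2.
\]
Under the hypotheses of b), both $\frac12$ and $\frac{3M\mu}8$ are at most $\frac{3M\kappa_0}8$.
Hence $a_vd\le\frac{11}{16}LK\le c_vLK$.
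\end{proof}

\subsection{Proposition~\ref{pr:tight}}\label{app:tight}

\begin{proof}
Let all modes have size $m$, and let all entries be observed.
Then $\varepsilon^2=M\log m/m^M$, so $m\varepsilon^2\to0$ as $m\to\infty$.
Take an orthonormal basis $u_1,\dots,u_m$ of $\mathbb R^m$, and let $\ten T_j$ be the $M$-fold outer product of $u_j$ with itself.
Every unfolding of $\sum_jt_j\ten T_j$ has singular values $|t_1|,\dots,|t_m|$.
With $\kappa_0$ and $R$ as specified below, take $C$ large and set
\[
\lambda=\frac{4\varepsilon}{\kappa_0},\qquad
\alpha_1=1+\frac{M^2\varepsilon}{4R},\qquad
\tau_1=\frac1{4R\varepsilon},\qquad
\alpha_2=1,\qquad\tau_2=0.
\]
Thus $L=4\varepsilon$.
Every tensor $\Delta$ has $N(\Delta)\ge M\|\Delta\|_F$, and therefore satisfies \eqref{eq:rsc}.
Condition (iii) reduces to $\max_i\|(\Xs-\ten O)_{\ip i}\|_\infty\le\varepsilon$ and $16R\varepsilon\le1$.
In each example, the first of these and both alternatives in (ii) can be read off from the singular values, and the second holds for large $m$.

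\smallskip\noindent\textbf{a)}
Take $\kappa(s)=\kappa_0s$, so that $\mu=0$, and
\[
\Xs=(4M+1)\varepsilon\ten T_1,\qquad\ten O=4M\varepsilon\ten T_1,\qquad\Xt=0,\qquad R=M(4M+1)\varepsilon.
\]
The matrices $G_i=L(\ten T_1)_{\ip i}$ lie in $\lambda\,\partial\phi(0)$ and make the left side of \eqref{eq:crit} vanish.
So $\Xt$ is critical.
All $k_i$ equal $1$, and
\[
\alpha_1\|\Xs-\Xt\|_F=(4M+1)\varepsilon+\frac{M\varepsilon}4=c_MLM,
\]
which is equality in \eqref{eq:main}.
Choose $\kappa_0$ with $3M\kappa_0/4<1-c/c_M$.
Since $\alpha_1>1$, we get $a_v/\alpha_1>c/c_M$.
Thus $a_v>0$, and the error $c_MLM/\alpha_1$ exceeds $cLM/a_v$.

\smallskip\noindent\textbf{b)}
Take $\kappa_0=1/M$, $\kappa'(s)=\kappa_0(1-2s/\varepsilon)_+$, and
\[
\Xs=\varepsilon\ten T_1,\qquad\ten O=\Xt=\varepsilon\sum_{j=1}^m\ten T_j,\qquad R=Mm\varepsilon.
\]
All singular values of $\Xt_{\ip i}$ equal $\varepsilon$, so $\phi$ is constant near this matrix.
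Hence \eqref{eq:crit} holds with $G_i=0$.
As $a_v>1/4$, the right side of \eqref{eq:orig} with constant $c$ is at most $16cM\varepsilon$.
The error is $\varepsilon\sqrt{m-1}$, which is larger when $m$ is large.

\smallskip\noindent\textbf{c)}
Take $\kappa'(s)=(1-8s/\varepsilon)_+$, $\Xs=0$, $\ten O=\Xt=\frac\varepsilon4\ten T_1$ and $R=M\varepsilon/4$.
Then $\alpha_1=1+M$, so $a_v>0$.
For $Y$ near $\Xt_{\ip i}$, we have $\phi(Y)\ge\kappa(\sigma_1(Y))=\phi(\Xt_{\ip i})$.
Hence $0\in\partial\phi(\Xt_{\ip i})$, and \eqref{eq:crit} holds with $G_i=0$.
The error is positive, while the right side of \eqref{eq:orig} is zero.
\end{proof}

\end{document}
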